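\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\TV}{TV}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}

\title{Detecting a changepoint in functional halfspace depth:\\ the minimax boundary at sample sizes polynomial in the dimension}
\author{Claude}
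\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small a change in multivariate functional halfspace depth can be and still be detected.
The data are $n$ independent functions from $[0,1]^d$ to $\re^p$, so that a function and its derivatives have $m=p(d+1)$ coordinates.
As in Ramsay and Chenouri (2021), the size $\tau$ of a change is the Mann--Whitney effect of the population depth values, whose distribution functions are $K$-Lipschitz.
For large $m$, $K\geq4$, $n$ at most polynomial in $m$ and one changepoint in the middle third of the sample, we show that the minimax detection boundary is of order $\min\{1,K\sqrt{m/n}\}$, with no logarithmic gap.
The lower bound applies to every test and every estimator (Theorem~\ref{thm::lower}).
It shows that no procedure achieves the $\sqrt m$ dependence of the signal-to-noise requirement stated by Ramsay and Chenouri.
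Their Kruskal--Wallis statistic attains the correct boundary (Theorem~\ref{thm::upper}).
Some restriction on $n$ is necessary: for fixed $m$ and $K$ and sufficiently large $n$, a change of size $16/\sqrt n$ at the midpoint can be detected (Theorem~\ref{thm::fixed}).
\end{abstract}
\begin{center}\small\textbf{\textit{Keywords---}} Depth function, Changepoint, Minimax lower bound, Rank statistics, Planted model\end{center}

\section{Introduction}

\citet{RC} proposed the functional Kruskal--Wallis for covariance (FKWC) procedure, which ranks functional observations by depth and searches for changes in the mean rank.
Their theory has three ingredients: the Mann--Whitney effect $\tau$ of a change on the population depth values, a Lipschitz constant $K$ for the distribution of those values, and a Vapnik--Chervonenkis (VC) dimension, which for halfspace depth is of order $m=p(d+1)$.
For one changepoint at distance $\Delta$ from the nearer end of the sample, their main theorem asserts consistent localization once
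\begin{equation}\label{eqn::RC}
\Delta\tau^2\gg K^3\sqrt m\,\log n .
\end{equation}
They compare this with the univariate lower bound of \citet{Padilla}, which involves neither $K$ nor $m$.
We ask what the correct dependence on these two parameters is.

One might expect it to be mild.
Depth values are univariate, and a test need not estimate the depth function at all, since it may use any difference between the two segments.
Testing is also often cheaper than estimation.
For a dense change in a Gaussian mean, the threshold does grow like the square root of the dimension, up to an iterated logarithm \citep{LGS}.
Existing theory for depth-based ranks does not settle the question.
The effect $\tau$ is a pooled version of the quality index of \citet{LS}, for which limit theorems and changepoint procedures have been developed \citep{ZH,CMR,GKN}.
Recently, \citet{Cui} obtained the localization rate $\log n/\tau^2$ for ranks of general fitted scores, assuming that the fitted model converges at rate $\sqrt{\log n/n}$.
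We know of no lower bound for this problem that grows with $K$ or $m$.

Our main result says that, for large $m$, $K\ge4$ and $n$ at most polynomial in $m$, no procedure can detect or localize all changes of size $c\min\{1,K\sqrt{m/n}\}$, where $c>0$ depends only on the degree of the polynomial (Theorem~\ref{thm::lower}).
Small effects therefore require $n\tau^2\gtrsim K^2m$, and \eqref{eqn::RC} is insufficient for every procedure.
In the same range, the FKWC statistic attains this boundary for a single changepoint in the middle third of the sample (Theorem~\ref{thm::upper} and Corollary~\ref{cor::boundary}).
So the power of $K$ in \eqref{eqn::RC} can be lowered to two and the power of $m$ must be raised to one.
Lastly, we show that for a change at the midpoint both parameters drop out of the boundary when they are fixed and $n$ is large enough (Theorem~\ref{thm::fixed}).

The closest lower bounds come from property testing.
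\citet{BFH} and \citet{Chen} showed that testing whether labels are given by a halfspace is as hard as learning one, the latter with no logarithmic loss.
\citet{Bun} bounded the cost of testing a distribution against a fixed class of distinguishers, up to a quadratic gap.
In our problem the distinguisher is the depth function, which is determined by the unknown distribution.
We borrow two ideas: hiding a direction by matching moments \citep{DKS}, and comparing a random instance with a planted one \citep{ACO,KZ}.
Our construction gives a constant fraction of the observations their own hidden halfspaces, all acting on one reference distribution.
To analyze it we prove that polynomially many solutions can be planted at once, in total variation (Lemma~\ref{lem::reversal}).

Section~\ref{sec::methods} sets out the model and the FKWC statistic.
Section~\ref{sec::theory} states the results and outlines the construction.
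Appendix~\ref{app::tools} lists the published facts that we use, and Appendix~\ref{app::proofs} contains the proofs.

\section{Methodology}\label{sec::methods}
\subsection{Preliminary assumptions}
Let $X_1,\ldots,X_n$ be random functions from $[0,1]^d$ to $\re^p$.
For some $1\le k<n$, the first $k$ have law $\nu^1$ and the others have law $\nu^2$.
Let $\nu=(k\nu^1+(n-k)\nu^2)/n$ be the pooled law, and put $\Delta=\min\{k,n-k\}$.
We keep the regularity assumption of \citet{RC}.
\begin{condition}\label{cond::smooth}
The $X_i$ are independent and have mean zero.
Each $X_i$ and each of its first partial derivatives has continuous paths and is mean square continuous.
\end{condition}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
Total variation distance is denoted by $\TV$, and $a_+=\max\{a,0\}$.

\subsection{Multivariate functional halfspace depth}
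For a law $P$ on $\re^m$, the halfspace depth $\HD(y,P)$ is the infimum of $P(H)$ over closed halfspaces $H$ with $y$ on their boundary.
Let $h(x)(t)\in\re^m$, where $m=p(d+1)$, collect the value and the first partial derivatives of $x$ at $t$.
Let $\nu_t$ be the law of $h(X)(t)$ for $X\sim\nu$, and let $\hat\nu_t$ be its empirical counterpart.
The population and sample multivariate functional halfspace depths \citep{Claeskens}, with derivatives included, are
$$D(x)=\int_{[0,1]^d}\HD(h(x)(t),\nu_t)\,dt\qquad\text{and}\qquad \widehat D(x)=\int_{[0,1]^d}\HD(h(x)(t),\hat\nu_t)\,dt .$$
\begin{condition}\label{cond::lip}
For every $i$, the function $s\mapsto\Pr(D(X_i)\le s)$ is $K$-Lipschitz.
\end{condition}
This is item 2 of Condition 2 in \citet{RC}, applied to the depth values that are ranked.
Our lower bound examples also satisfy it for the depth computed without derivatives.
Their item 1 is automatic here, because $|\HD(y,P)-\HD(y,Q)|\le\sup_H|P(H)-Q(H)|$ and halfspaces have VC dimension $m+1$.
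The size of the change is
$$\tau=\Pr\left(D(X_k)\le D(X_{k+1})\right)-1/2 .$$

\subsection{Changepoint methodology}
Let $\widehat R_i=\#\{j\colon\widehat D(X_j)\le\widehat D(X_i)\}$.
The FKWC statistic for one changepoint is
$$\cW(r)=\frac{12}{n(n+1)}\,\frac{r(n-r)}{n}\Big(\frac1{n-r}\sum_{i>r}\widehat R_i-\frac1r\sum_{i\le r}\widehat R_i\Big)^2,\qquad 1\le r<n,$$
and the FKWC estimate $\hat k$ is any maximizer of $\cW$.
Without ties this is the statistic of \citet{RC}.
With ties the two differ by a term that does not depend on $r$.

Fix $n,p,d$ and $K$.
Among the laws of $(X_1,\ldots,X_n)$ satisfying Conditions~\ref{cond::smooth} and~\ref{cond::lip}, let $\cP_0$ consist of those with $\nu^1=\nu^2$, and let $\cP_k(\tau_0)$ consist of those with a change at $k$ and $|\tau|\ge\tau_0$.
The risk of a possibly randomized test $\phi$, which sees the functions in full, is
$$\mathcal R_k(\phi,\tau_0)=\sup_{\cP_0}\Pr(\phi=1)+\sup_{\cP_k(\tau_0)}\Pr(\phi=0),$$
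where an empty supremum is zero.
The \emph{detection boundary} $\tau_k^*\le1/2$ is the infimum of those $\tau_0$ for which some test has risk at most $0.1$.

\section{Theoretical results}\label{sec::theory}
We first treat sample sizes bounded in terms of the dimension, and then a fixed dimension.

\subsection{The dimension is large}
\begin{theorem}\label{thm::lower}
There are universal constants $c,m_0>0$ with the following property.
Let $m\ge m_0$, $K\ge4$, $1\le A\le m^{1/5}$ and $2\le n\le m^A$, and put
$$\tau_0=cA^{-2}\min\big\{1,K\sqrt{m/n}\big\}.$$
\begin{enumerate}
\item For every $1\le k<n$ and every test $\phi$, it holds that $\mathcal R_k(\phi,\tau_0)\ge0.98$.
\item For all $1\le k<k'<n$ and every estimator $\tilde k$, there are $j\in\{k,k'\}$ and a law in $\cP_j(\tau_0)$ under which $\Pr(|\tilde k-j|\ge(k'-k)/2)\ge0.48$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app::proofs}, and the idea is as follows.
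Each function encodes a point of $\re^m=\re^{N_1}\times\re^{N_2}$, where $N_2$ is a small fraction of $m$.
With equal probabilities this point is a Gaussian vector in the first factor, one of $M$ random distant \emph{reference points}, or a \emph{probe} $(u,0)$ with $|u|=1$.
The Gaussian part forces a minimizing halfspace at a probe to have a normal close to $(u,v)$, but it leaves $v$ free.
After the change, $u$ is uniform.
Before the change, $u$ comes with an unobserved $v$ whose halfspace contains too few reference points, by a fraction of order $\sqrt{m/n}$ for fixed $A$.
This lowers the depth.
The second factor is large enough that $v$ cannot be found from the reference points that are observed.
It is small enough that a uniform $u$ has no comparable $v$ for the full set of $M$ reference points.
The main difficulty is to show that the probes and the observed reference points jointly reveal almost nothing about the change.

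We next give the matching upper bound.
Its proof uses the exchangeability of ranks within a segment, which is also the basis of the method of \citet{Cui}.
\begin{theorem}\label{thm::upper}
Suppose that Conditions~\ref{cond::smooth} and~\ref{cond::lip} hold.
If $\nu^1=\nu^2$, then $\Pr(\cW(\hat k)>24\log n)\le2/n$.
There is a universal constant $C$ such that if
$$\tau^2\ge C\left(\frac{K^2(m+\log n)}{n}+\frac{\log n}{\Delta}\right),$$
then, with probability at least $1-C/n$, both $\cW(\hat k)>24\log n$ and $|\hat k-k|\le64\log n/\tau^2$.
\end{theorem}
In the range of Theorem~\ref{thm::lower} we have $\log n\lesssim m$, so the two theorems combine as follows.
\begin{corollary}\label{cor::boundary}
Under the assumptions of Theorem~\ref{thm::lower}, if $n/3\le k\le2n/3$, then
$$A^{-2}\min\big\{1,K\sqrt{m/n}\big\}\lesssim\tau^*_k\lesssim\min\big\{1,K\sqrt{m/n}\big\}.$$
\end{corollary}
The two sides agree up to a constant for each fixed $A$.
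They agree up to a factor of order $\log^2n$ for all $n\le\exp(m^{1/5})$.
The test that gives the upper bound uses neither $k$ nor $K$.

\begin{remark}\label{rem::RC}
Theorem 3.1 and Corollary 3.1 of \citet{RC} are stated for all $p,d\ge1$.
In that generality their localization bound holds for no estimator.
Take $K=4$, $n=m^2$ and $k\in\{\lceil n/3\rceil,\lfloor2n/3\rfloor\}$, so that $\tau_0\asymp m^{-1/2}$.
Our examples have $\tau\ge\tau_0$, and the penalty $\kappa_n=m^{3/4}$ meets their requirements as $m\to\infty$.
Their bound on the error is then $O(m^{3/2}\log m)=o(n)$, with probability tending to one.
By Theorem~\ref{thm::lower}, for some such law the error exceeds $n/7$ with probability at least $0.48$.
This argument does not affect their statement for fixed $p$, $d$ and $K$.
\end{remark}

\subsection{The dimension is fixed}
The upper limit on $n$ in Theorem~\ref{thm::lower} might look like an artifact of the proof.
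The next result shows that no bound $\tau_k^*\gtrsim\min\{1,K\sqrt{m/n}\}$ holds for all $n$.
\begin{theorem}\label{thm::fixed}
For all $p,d$ and $K$ there is $n_0$ such that $\tau^*_{n/2}\le16/\sqrt n$ whenever $n\ge n_0$ is a multiple of four.
\end{theorem}
Thus, for large $m$ and $K\ge4$ of at most polynomial size, $\sqrt n\,\tau^*_{n/2}$ rises to order $K\sqrt m$ at $n\asymp K^2m$, keeps that order at polynomial sample sizes, and eventually falls to at most $16$.

\begin{remark}\label{rem::scope}
These are worst-case results for the multivariate functional halfspace depth, and we claim no lower bound for other depths.
The constants in Theorem~\ref{thm::lower} are far too poor for numerical use.
We do not know whether the factor $A^{-2}$ has the right order, or where the transition to Theorem~\ref{thm::fixed} occurs.
The test in Theorem~\ref{thm::fixed} uses the candidate location and an exhaustive search.
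The lower bound applies to any multiple changepoint model that allows a single change, but both upper bounds concern one changepoint only.
\end{remark}

\appendix
\section{Comments on the standard tools}\label{app::tools}
\subsection{Empirical processes}
Let $\hat P$ be the empirical law of $r$ independent observations with average law $P$, and let $\mathcal C$ be a class of sets with VC dimension at most $v$, where $v\geq 1$.
Symmetrization, chaining and bounded differences give \citep[see][Chapter 13]{BLM}
\begin{equation}\label{eqn::vc}
\E\sup_{B\in\mathcal C}|\hat P(B)-P(B)|^2\lesssim v/r .
\end{equation}
If the observations are identically distributed and $P(B)\le s\le1$ for all $B\in\mathcal C$, then \citep[Corollary 5.1]{CCK}
\begin{equation}\label{eqn::local}
\E\sup_{B\in\mathcal C}|\hat P(B)-P(B)|\lesssim\sqrt{vs\log(e/s)/r}+v\log(e/s)/r .
\end{equation}
We apply these bounds only to halfspaces and to differences of two halfspaces.
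We also use the fact that Hoeffding's inequality holds for sampling without replacement \citep[Section 6]{Hoeffding}.

\subsection{Spherical harmonics}\label{app::sphere}
Let $z$ be uniform on $S^{N-1}$, let $u$ be a unit vector and put $\rho=\ip{u,z}$.
The even moments of $\sqrt N\rho$ are at most those of a standard normal variable.
Its density $f_N$ is even and converges uniformly to the standard normal density.
For large $N$, therefore, $f_N\le1/2$ everywhere and $f_N\ge1/5$ on $[-1,1]$.

Let $Q_j$ be the Gegenbauer polynomial of degree $j$ with $Q_j(1)=1$, and let $\mathfrak d_j\ge\binom{N+j-2}{j}$ be the dimension of the space of spherical harmonics of degree $j$.
The functions $\sqrt{\mathfrak d_j}Q_j$ form an orthonormal basis for the law of $\rho$, and
$$\E\, Q_i(\ip{u,z})Q_j(\ip{\tilde u,z})=\ind\{i=j\}\frac{Q_j(\ip{u,\tilde u})}{\mathfrak d_j},\qquad Q_j(s)=\E\big(s+\mathrm i\sqrt{1-s^2}\,\xi\big)^j,$$
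where $\xi$ is one coordinate of a uniform point of $S^{N-2}$ \citep[Chapter 2]{AH}.
The second formula gives $|Q_j(s)|\le s^2+1/(N-1)$ for $j\ge2$ and $|s|\le 1$.

\subsection{Two facts from discrete geometry}\label{app::geom}
For fixed $m$ and $r\ge2$, every law on $\re^m$ agrees to within $1/r$, on all halfspaces, with the uniform law on a multiset of $O(r^{2m/(m+1)}\log^2r)$ points.
This is proved by \citet{MWW} for finite sets, and it extends to all laws by \eqref{eqn::vc}.
Next, $r\ge v$ real polynomials of degree at most $m$ in $v$ variables take at most $(Cmr/v)^v$ sign patterns in $\{-,0,+\}^r$, for a universal $C$ \citep{Warren,PR}.

\section{Proofs}\label{app::proofs}
We prove Theorem~\ref{thm::lower} through four lemmas, the first of which does not involve depth.

Let $(\bS,\sigma)$ be a probability space and let $0<\delta\le1/2$.
Let $g\colon\bS^2\to[-1,1]$ be symmetric and measurable, with $\int g(w,z)\,\sigma(dz)=0$ for all $w$.
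Put $\kappa(w,\tilde w)=\int g(w,z)g(\tilde w,z)\,\sigma(dz)$.
For $\bz=(z_1,\ldots,z_j)$ define
$$L_\bz(w)=\prod_{a=1}^j(1+\delta g(w,z_a)),\qquad Z(\bz)=\int L_\bz\,d\sigma,\qquad \pi_\bz(dw)=\frac{L_\bz(w)}{Z(\bz)}\,\sigma(dw).$$
For $\bz\sim\sigma^j$, independence gives
\begin{equation}\label{eqn::moments}
\E L_\bz(w)=1\qquad\text{and}\qquad\E L_\bz(w)L_\bz(\tilde w)=(1+\delta^2\kappa(w,\tilde w))^j .
\end{equation}
We compare two laws of $(\bw,\bz)\in\bS^i\times\bS^j$.
Under the forward law $\sF_{i,j}$, we draw $\bz\sim\sigma^j$ and then $\bw\sim\pi_\bz^i$.
Under the reverse law $\sR_{i,j}$, we draw $\bw\sim\sigma^i$ and then $\bz\sim\pi_\bw^j$.
For $i=1$ this is the usual comparison of a random and a planted model.

\begin{lemma}\label{lem::reversal}
Suppose that $\|(1+\delta^2\kappa)^j-1\|_{L^2(\sigma^2)}\le\eta^3$ for all $j\le M$.
Then $\TV(\sF_{i,j},\sR_{i,j})\le23M^2\eta$ for all $i,j\le M$.
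\end{lemma}
\begin{proof}
We may assume that $M^2\eta\le1$.
Write $g=\sum_r\theta_r\,e_r\otimes e_r$ in $L^2(\sigma^2)$, with $\theta_r\ne0$ and $e_r$ orthonormal.
Then $\sum_r\theta_r^2\le1$ and $\int e_r\,d\sigma=0$.
Put $B(\bz)=\sum_r|\theta_r|\ip{L_\bz,e_r}^2$.
For $\bz\sim\sigma^j$ with $j\le M$, \eqref{eqn::moments} and the Cauchy--Schwarz inequality give
$$\E(Z(\bz)-1)^2=\big\langle1,(1+\delta^2\kappa)^j-1\big\rangle\le\eta^3,\qquad
\E B(\bz)=\Big\langle\sum_r|\theta_r|\,e_r\otimes e_r,(1+\delta^2\kappa)^j-1\Big\rangle\le\eta^3 .$$
Let $\chi(\bz)$ be the indicator that $|Z-1|\le\eta$ and $B\le\eta$ hold for every initial segment of $\bz$, including $\bz$ itself.
The empty sequence has $\chi=1$.
By Markov's inequality, $\E\chi(\bz)\ge1-2M\eta$.
Define
$$G(\bw,\bz)=\prod_{b\le i,\ a\le j}(1+\delta g(w_b,z_a))\qquad\text{and}\qquad I_{i,j}=\int\chi(\bw)\chi(\bz)G(\bw,\bz)\,d\sigma^{i+j}.$$
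Dropping $\chi(\bw)$ and integrating over $\bw$ shows that $I_{i,j}\le(1+\eta)^M\le3$.
We claim that $I_{i,j}\ge1-22M^2\eta$.

Let $i,j\ge1$, and let $\bw^-$ and $\bz^-$ omit the last entries of $\bw$ and $\bz$.
Since $(\chi(\bw^-)-\chi(\bw))(\chi(\bz^-)-\chi(\bz))\ge0$, we have
$$\chi(\bw)\chi(\bz)\ge\chi(\bw^-)\chi(\bz)+\chi(\bw)\chi(\bz^-)-\chi(\bw^-)\chi(\bz^-).$$
Multiply by $G$ and integrate.
In the first term on the right, integration over $w_i$ produces the factor $Z(\bz)\ge1-\eta$.
In the second, integration over $z_j$ produces $Z(\bw)\ge1-\eta$.
In the third, integration over both produces
\begin{align*}
\iint L_{\bz^-}(w)L_{\bw^-}(z)(1+\delta g(w,z))\,d\sigma^2
&=Z(\bz^-)Z(\bw^-)+\delta\sum_r\theta_r\ip{L_{\bz^-},e_r}\ip{L_{\bw^-},e_r}\\
&\le(1+\eta)^2+\sqrt{B(\bz^-)B(\bw^-)}\le1+4\eta .
\end{align*}
Hence $I_{i,j}\ge(1-\eta)(I_{i-1,j}+I_{i,j-1})-(1+4\eta)I_{i-1,j-1}$, and so
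$$I_{i,j}-I_{i-1,j}-I_{i,j-1}+I_{i-1,j-1}\ge-18\eta .$$
Summing over the rectangle gives $I_{i,j}\ge I_{i,0}+I_{0,j}-1-18M^2\eta\ge1-22M^2\eta$, as claimed.

The densities of $\sF_{i,j}$ and $\sR_{i,j}$ are $G/Z(\bz)^i$ and $G/Z(\bw)^j$.
Both are at least $(1-M\eta)\chi(\bw)\chi(\bz)G$, whose integral is at least $1-23M^2\eta$.
\end{proof}

We now choose the parameters.
Let $\alpha\in(0,1)$ be a small constant, which is fixed in the proof of Theorem~\ref{thm::lower}.
The integers $C_0$ and $m_0\ge C_0$ are taken large in terms of $\alpha$.
Until $\alpha$ is fixed, the constants in $\lesssim$ do not depend on it.
Assume for now that $n=m^A\ge C_0m$, with $A\le m^{1/5}$ and $m\ge m_0$.
Set
$$q=2\lceil120A\rceil,\quad N_2=\Big\lfloor\frac{\alpha m}{q^2}\Big\rfloor,\quad N_1=m-N_2,\quad\delta=\sqrt{\frac{N_2}{32n}},\quad M=\Big\lfloor\frac{nm}{2N_2}\Big\rfloor,\quad\zeta=\sqrt{\frac mM},\quad\gamma=\frac1{100q}.$$
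Since $q\le242m^{1/5}$, for large $m_0$ we have
\begin{equation}\label{eqn::par1}
N_1\ge\frac m2\ge N_2\ge qm^{1/3},\qquad n\le M\le n^2,\qquad M\delta^2\le\frac{N_1}{32},\qquad n\delta^2=\frac{N_2}{32},\qquad\zeta\le\min\Big\{12\delta,\sqrt{\frac mn}\Big\}.
\end{equation}
We also have $n/m\ge q^{20}\alpha^{-10}$.
For $A\le2$ this holds by the choice of $C_0$.
For $A>2$ it holds by the choice of $m_0$, because $n/m\ge2^{A-2}m$.
It follows that $\zeta^{1/10}\le\sqrt\alpha/q$.
Moreover $1/n\le\sqrt{N_2/M}\le\zeta\sqrt\alpha/q$, and therefore
\begin{equation}\label{eqn::par2}
1/n+\sqrt{N_2/M}+\zeta^{11/10}\lesssim\sqrt\alpha\,\gamma\delta .
\end{equation}

Let $\sigma$ be the uniform law on $\bS=S^{N_1-1}\times S^{N_2-1}$, and write points of $\bS$ as $w=(u,v)$ or $z=(z',z'')$.
Let $a_j(s)=\sin((j+1)\arccos s)$ for $|s|\le1$.
Define
$$g_1=\frac{a_q}{5f_{N_1}},\qquad g_2=\frac{a_{q+1}}{5f_{N_2}},\qquad g(w,z)=-g_1\big(\sqrt{N_1}\ip{u,z'}\big)\,g_2\big(\sqrt{N_2}\ip{v,z''}\big),$$
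where $g_1$ and $g_2$ are zero outside $[-1,1]$.
Both are bounded by one.
As $q$ is even, $g_1$ is even and $g_2$ is odd.
In particular, $g$ is symmetric and has mean zero in each variable.
The reference point associated with $z$ is
$$y(z)=n\big(\sqrt{N_1}z',\sqrt{N_2}z''\big)\in\re^m .$$
The next lemma says that $g$ is correlated with halfspaces although its covariance kernel is very small.

\begin{lemma}\label{lem::kernel}
The following hold.
\begin{enumerate}
\item For all $w\in\bS$, $\int g(w,z)\ind\{\ip{w,y(z)}\ge0\}\,\sigma(dz)\le-\gamma$.
\item For all $j\le M$, $\|(1+\delta^2\kappa)^j-1\|_{L^2(\sigma^2)}\le n^{-18}$.
\item For all $u$, and for independent uniform $v$ and $\tilde v$, $\E(1+\delta^2\kappa((u,v),(u,\tilde v)))^n-1\le n^{-18}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integral in item 1 equals $-J/25$, where $J=\iint_{[-1,1]^2}a_q(s)a_{q+1}(t)\ind\{s+t\ge0\}\,ds\,dt$.
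Substituting $t=-\cos\vartheta$ and integrating first over $s$ gives
$$J=\int_0^\pi\left(\frac{\sin((q+2)\vartheta)}{2(q+2)}-\frac{\sin(q\vartheta)}{2q}\right)\sin((q+2)\vartheta)\sin\vartheta\,d\vartheta .$$
For even $j$ we have $\int_0^\pi\cos(j\vartheta)\sin\vartheta\,d\vartheta=2/(1-j^2)$, and so
$$J=\frac1{2(q+2)}\left(1+\frac1{(2q+4)^2-1}\right)+\frac1{2q}\left(\frac13-\frac1{(2q+2)^2-1}\right)\ge\frac1{4q}.$$
This proves item 1.

If $Q$ is a polynomial of degree less than $j$, then $Q(\cos\vartheta)\sin\vartheta$ is a combination of $\sin\vartheta,\ldots,\sin j\vartheta$, and so $\int_{-1}^1a_jQ=0$.
Fix $i\in\{1,2\}$ and write $N=N_i$.
In the notation of Appendix~\ref{app::sphere}, it follows that $g_i(\sqrt N\rho)=\sum_{j\ge q}b_j\sqrt{\mathfrak d_j}Q_j(\rho)$ with $\sum_jb_j^2\le1$.
The kernel factors as $\kappa=\kappa_1(\ip{u,\tilde u})\kappa_2(\ip{v,\tilde v})$, where $\kappa_i=\sum_{j\ge q}b_j^2Q_j$.
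Therefore
$$|\kappa_i(\rho)|\le\min\Big\{1,\rho^2+\frac1{N-1}\Big\},\qquad\E\kappa_i(\rho)^2=\sum_{j\ge q}\frac{b_j^4}{\mathfrak d_j}\le\Big(\frac qN\Big)^q\le m^{-q/3}.$$
Comparison with normal moments gives $\E e^{N|\kappa_i|/8}\le e^{1/4}(3/4)^{-1/2}\le2$.
Let $x=j\delta^2\le N/32$.
As $|\kappa|\le|\kappa_i|$, we have $|(1+\delta^2\kappa)^j-1|\le x|\kappa_i|e^{x|\kappa_i|}$.
The $L^2$ norm of the right side is at most
$$x\,(\E\kappa_i^4)^{1/4}(\E e^{4x|\kappa_i|})^{1/4}\le m^{1-q/12}\le n^{-18}.$$
By \eqref{eqn::par1}, taking $i=1$ gives item 2 and taking $i=2$ gives item 3.
\end{proof}

Lemma~\ref{lem::reversal} now applies with $\eta=n^{-6}$, and gives
\begin{equation}\label{eqn::FR}
\TV(\sF_{i,j},\sR_{i,j})\le23/n^2\qquad\text{for all }i,j\le M .
\end{equation}
We use this to show that the observable part of the forward model is nearly uniform.

\begin{lemma}\label{lem::hide}
Let $(\bw,\bz)\sim\sF_{n,M}$, with $w_b=(u_b,v_b)$.
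The law of $(u_1,\ldots,u_n,z_1,\ldots,z_n)$ is within total variation distance $47/n^2$ of the law of independent uniform points.
\end{lemma}
\begin{proof}
Deleting $z_{n+1},\ldots,z_M$ from $\sR_{n,M}$ gives exactly $\sR_{n,n}$.
Two applications of \eqref{eqn::FR} therefore let us replace $\sF_{n,M}$ by $\sF_{n,n}$ at a cost of $46/n^2$.
Under $\sF_{n,n}$, the $u_b$ are independent given $\bz$, with density $\ell_\bz/Z(\bz)$.
Here $\ell_\bz(u)=\int L_\bz(u,v)\,dv$, and $du$ and $dv$ denote uniform probability measures.
Since $Z(\bz)=\int\ell_\bz\,du$, the distance of this law from the uniform law is at most
$$\frac12\Big(|Z(\bz)-1|+\int|\ell_\bz-1|\,du\Big)\le\int|\ell_\bz-1|\,du .$$
By \eqref{eqn::moments} and item 3 of Lemma~\ref{lem::kernel}, $\E(\ell_\bz(u)-1)^2\le n^{-18}$ for every $u$.
Replacing all $n$ points $u_b$ by uniform ones thus costs at most $n\cdot n^{-9}\le1/n^2$.
\end{proof}

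We next construct two laws on $\re^m$ from $\bz\in\bS^M$.
Let $\hat\mu$ be the uniform law on $y(z_1),\ldots,y(z_M)$.
Let $\mu$ be the mixture of $\hat\mu$, with weight $1-n^{-2}$, and a point mass at $y_*=-(n^2-1)\int y\,d\hat\mu$.
Then $\mu$ has mean zero.
Let $\mathcal N$ be the standard normal law on $\re^{N_1}\times\{0\}$.
Identify $u\in S^{N_1-1}$ with the probe $(u,0)$.
Let $\varrho^1$ be the $u$-marginal of $\pi_\bz$ and let $\varrho^2$ be the uniform law.
Define
$$P^1=(\mathcal N+\mu+\varrho^1)/3\qquad\text{and}\qquad P^2=(\mathcal N+\mu+\varrho^2)/3 .$$
Since $g_1$ is even, $\varrho^1$ is symmetric.
Both laws therefore have mean zero, and both have finite second moments.
Let $\bar\Phi$ be the standard normal tail function and put $c_*=\bar\Phi(1)+1/2$.
For a convex combination $\bar P$ of $P^1$ and $P^2$, write
$$\Lambda(u)=3\HD((u,0),\bar P)-c_* .$$

\begin{lemma}\label{lem::gap}
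There are a universal constant $C_1\ge1$, not depending on $\alpha$, and a set $\mathcal E$ with $\sigma^M(\mathcal E)\ge0.99$, such that for all $\bz\in\mathcal E$ and all convex combinations $\bar P$,
$$\sup_u|\Lambda(u)|\le C_1\delta,\qquad\int(\Lambda+\gamma\delta)_+\,d\varrho^1\le C_1\sqrt\alpha\,\gamma\delta,\qquad\int(-\Lambda)_+\,d\varrho^2\le C_1\sqrt\alpha\,\gamma\delta .$$
\end{lemma}
\begin{proof}
For $|u|=1$ and any $v\in\re^{N_2}$, let $H_{u,v}=\{y\colon\ip{(u,v),y}\ge1\}$.
Let $\beta$ be the law of $y(z)$ for $z\sim\sigma$.
Under $\beta$, the variable $W=\ip{(u,v),y}/n$ is symmetric and has density at most $1/2$.
Hence $|\beta(H_{u,v})-1/2|\le1/(2n)$, and
\begin{equation}\label{eqn::center}
|\mu(H_{u,v})-1/2-(\hat\mu-\beta)(H_{u,v})|\le1/n .
\end{equation}

We first bound $\Lambda$ deterministically.
The halfspace $H_{u,v}$ has $(u,0)$ on its boundary, contains no other probe, and has $\mathcal N$-measure $\bar\Phi(1)$.
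As $\varrho^1$ and $\varrho^2$ have no atoms,
\begin{equation}\label{eqn::above}
\Lambda(u)\le\mu(H_{u,v})-1/2\qquad\text{for every }v .
\end{equation}
Conversely, consider a closed halfspace through $(u,0)$ with inward normal $(u',v)$.
If $u'=0$, it contains $\re^{N_1}\times\{0\}$, so its $\bar P$-measure is at least $2/3>c_*/3$.
Otherwise, scale the normal so that $|u'|=1$.
The halfspace then contains $H_{u',v}$.
Its $\mathcal N$-measure is $\bar\Phi(\ip{u',u})\ge\bar\Phi(1)+|u'-u|^2/9$, because the normal density exceeds $2/9$ on $[-1,1]$.
Thus
\begin{equation}\label{eqn::below}
\Lambda(u)\ge\min\Big\{0,\ \inf_{|u'|=1,\ v}\big[|u'-u|^2/9+\mu(H_{u',v})-1/2\big]\Big\}.
\end{equation}

We next take $\bz\sim\sigma^M$ and bound three expectations.
First, by \eqref{eqn::vc}, the halfspace discrepancy $\Gamma=\sup_H|(\hat\mu-\beta)(H)|$ satisfies $\E\Gamma\lesssim\zeta$.

Second, fix $u$ and let
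$$\Xi(u)=\sup\big\{|(\hat\mu-\beta)(H_{u',v})|\colon|u'|=1,\ |u'-u|\le\zeta^{3/8},\ v\in\re^{N_2}\big\}.$$
For such $u'$, the variable $\ip{(u'-u,0),y}/n$ has second moment at most $\zeta^{3/4}$ under $\beta$.
By Chebyshev's inequality,
$$\beta(H_{u',v}\mathbin\triangle H_{u,v})\le\beta(|W-1/n|\le\zeta^{1/4})+\zeta^{3/4}/\zeta^{1/2}\le2\zeta^{1/4}.$$
Write the indicator of $H_{u',v}$ as that of $H_{u,v}$, plus that of $H_{u',v}\setminus H_{u,v}$, minus that of $H_{u,v}\setminus H_{u',v}$.
Since $u$ is fixed, the sets $H_{u,v}$ have VC dimension at most $N_2+1$.
The two classes of differences have VC dimension $O(m)$.
By \eqref{eqn::vc}, \eqref{eqn::local} and \eqref{eqn::par2},
$$\E\,\Xi(u)\lesssim\sqrt{N_2/M}+\zeta^{9/8}\sqrt{\log(1/\zeta)}+\zeta^2\log(1/\zeta)\lesssim\sqrt{N_2/M}+\zeta^{11/10}\lesssim\sqrt\alpha\,\gamma\delta .$$
The same bound holds for $\E\int\Xi\,d\varrho^2$, because $\varrho^2$ does not depend on $\bz$.

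Third, under $\sR_{1,M}$ and given $w$, the $z_a$ are independent with density $1+\delta g(w,\cdot)$.
By item 1 of Lemma~\ref{lem::kernel}, each $y(z_a)$ lies in $H_w\subset\{y\colon\ip{w,y}\ge0\}$ with probability at most $1/2-\gamma\delta$.
The variance of a binomial proportion, together with \eqref{eqn::FR} and \eqref{eqn::par2}, gives
$$\E\int(\hat\mu(H_w)-1/2+\gamma\delta)_+\,\pi_\bz(dw)\le M^{-1/2}+23/n^2\lesssim\sqrt\alpha\,\gamma\delta .$$

Let $\mathcal E$ be the event that $\Gamma$, $\int\Xi\,d\varrho^2$ and the last integral are each at most $300$ times their expectations.
It has probability at least $0.99$.
By \eqref{eqn::center}--\eqref{eqn::below}, $|\Lambda|\le\Gamma+1/n$, which gives the first claim.
The second claim follows from \eqref{eqn::above} and $\mu(H_w)\le\hat\mu(H_w)+n^{-2}$.
For large $C_0$ we have $\Gamma\le\zeta^{3/4}/9$ on $\mathcal E$.
The bracket in \eqref{eqn::below} is then at least $-1/n$ whenever $|u'-u|>\zeta^{3/8}$.
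Hence $\Lambda\ge-\Xi-1/n$, which gives the third claim.
\end{proof}

We are now ready for the main result.
\begin{proof}[Proof of Theorem~\ref{thm::lower}]
Fix $\alpha$ by $C_1\sqrt\alpha=1/108$, and continue to assume that $n=m^A\ge C_0m$.

\emph{The functions.}
Let $K'=\min\{K,1/(C_1\delta)\}$ and $\lambda=2/K'$.
Since $\delta\le\sqrt\alpha$, we have $K'\ge4$ and $\lambda\le1/2$.
For $j\in\{1,2\}$, draw $Y=(Y_0,\ldots,Y_d)\in(\re^p)^{d+1}=\re^m$ from $P^j$, and independently draw $V$ uniformly from $[-1,1]$.
With $e$ a fixed unit vector of $\re^p$, let $\nu^j$ be the law of
$$X(t)=(t_1-\lambda)_+^2\Big(Y_0+\sum_{i=1}^dt_iY_i\Big)+(\lambda-t_1)_+^2\,Ve .$$
Condition~\ref{cond::smooth} holds.
For $t_1>\lambda$, the vector $h(X)(t)$ is an invertible linear function of $Y$.
For $t_1<\lambda$, it is $V$ times a fixed nonzero vector.
Halfspace depth is invariant under injective linear maps.
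Therefore, with $\bar P$ the pooled law of $Y$,
$$D(X)=(1-\lambda)\HD(Y,\bar P)+U/K',\qquad\text{where }U=1-|V| .$$
The variable $U$ is uniform on $[0,1]$ and independent of $Y$.
So Condition~\ref{cond::lip} holds with constant $K'\le K$, for every $\bz$ and all pooling weights, including when there is no change.
The depth without derivatives contains the same independent term $U/K'$.

\emph{The size of the change.}
Let $\bz\in\mathcal E$, let $F_1$ be the distribution function of $D(X)$ under $\nu^1$, and put
$$\Psi(s)=\E F_1\big((1-\lambda)(c_*+s)/3+U/K'\big).$$
This function is nondecreasing and $(K'/3)$-Lipschitz.
As $F_1$ is continuous, $\tau=\int F_1(D)\,d(\nu^2-\nu^1)$.
The components $\mathcal N$ and $\mu$ cancel in this difference, so Lemma~\ref{lem::gap} gives
$$3\tau=\int\Psi(\Lambda)\,d\varrho^2-\int\Psi(\Lambda)\,d\varrho^1\ge\Psi(0)-\Psi(-\gamma\delta)-K'\gamma\delta/108 .$$
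Let $b=K'(1-\lambda)/3\in[K'/6,K'/3]$, and let $U'$ be an independent copy of $U$.
Keeping only the probe component of $F_1$, we obtain
$$\Psi(0)-\Psi(-\gamma\delta)\ge\frac13\int\Pr\big(-b(\Lambda(u)+\gamma\delta)<U'-U\le-b\Lambda(u)\big)\,\varrho^1(du).$$
The interval has length $b\gamma\delta$.
It lies in $[-2/3,2/3]$, because $|\Lambda|\le C_1\delta$ and $K'C_1\delta\le1$.
There the density of $U'-U$ is at least $1/3$, so the right side is at least $K'\gamma\delta/54$.
Since $\gamma\asymp A^{-1}$ and $\delta\asymp A^{-1}\sqrt{m/n}$, we conclude that for all pooling weights,
\begin{equation}\label{eqn::signal}
\tau\ge K'\gamma\delta/324\gtrsim A^{-2}\min\big\{1,K\sqrt{m/n}\big\}.
\end{equation}

\emph{Indistinguishability.}
Draw $\bz\sim\sigma^M$.
Let $\mathbb P_k$ be the resulting marginal law of the data with a change from $\nu^1$ to $\nu^2$ at $k$.
Let $\mathbb P_0$ be the marginal law when all observations come from $\nu^2$.
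Then $\mathbb P_0$ is a mixture of members of $\cP_0$.

To generate an observation, first draw $V$ and choose one of the three components.
For the Gaussian component, draw its value.
For the component $\mu$, choose either $y_*$ or an index $a\le M$.
These preliminary choices are independent of $\bz$ and have the same law under $\mathbb P_k$ and $\mathbb P_0$.
The point $y_*$ is chosen for some observation with probability at most $1/n$.
Condition on choices that avoid it.
Under both laws, the data are then the same function of the probes and of at most $n$ specified points $z_a$.
Under $\mathbb P_0$ these are all independent and uniform.
Under $\mathbb P_k$ the probes after $k$ are independent and uniform, and the remaining variables form a marginal of $\sF_{n,M}$.
That law is invariant under permutations of the $z_a$, so Lemma~\ref{lem::hide} yields
$$\TV(\mathbb P_k,\mathbb P_0)\le1/n+47/n^2\le0.01 .$$
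Let $\mathbb P_k'$ be defined like $\mathbb P_k$, with $\bz$ conditioned on $\mathcal E$.
Then $\TV(\mathbb P'_k,\mathbb P_0)\le0.02$.
By \eqref{eqn::signal}, $\mathbb P_k'$ is a mixture of members of $\cP_k(\tau_0)$ if $c$ is small enough.
This proves item 1.
Item 2 follows because $\TV(\mathbb P_k',\mathbb P_{k'}')\le0.04$ and the two events $\{|\tilde k-j|<(k'-k)/2\}$, for $j\in\{k,k'\}$, are disjoint.

\emph{General $n$.}
Given $2\le n\le m^A$, carry out the construction for $n_1=\max\{n,C_0m\}$ and $A_1=\log n_1/\log m$.
Then $A_1\le\max\{A,2\}\le\min\{2A,m^{1/5}\}$.
Keeping only the first $n$ observations does not increase total variation distance, and \eqref{eqn::signal} holds for all pooling weights.
Finally, $\min\{1,K\sqrt{m/n_1}\}\ge C_0^{-1/2}\min\{1,K\sqrt{m/n}\}$.
The theorem follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::upper}]
Let $a_i=\widehat R_i/n\in[0,1]$, and let $\bar a$ be the mean of the $a_i$.
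Then $\cW(r)=12nT(r)^2/(n+1)$, where
$$T(r)=\sqrt{\frac n{r(n-r)}}\ \sum_{i\le r}(\bar a-a_i).$$
If $\nu^1=\nu^2$, the $a_i$ are exchangeable.
Condition on their multiset and apply Hoeffding's inequality to the shorter side of each split.
With probability at least $1-2/n$, for all $r$,
\begin{equation}\label{eqn::bridge}
\Big(\sum_{i\le r}(a_i-\bar a)\Big)^2\le\min\{r,n-r\}\log n\le\frac{2r(n-r)}n\log n .
\end{equation}
This gives the first claim.

Now suppose that there is a change.
Let $F$ be the distribution function of $D$ under $\nu$, and let $\widehat F$ be the empirical distribution function of the $D(X_i)$.
Put $\varepsilon=\int\sup_H|\hat\nu_t(H)-\nu_t(H)|\,dt$, so that $\|\widehat D-D\|_\infty\le\varepsilon$.
For every function $x$, the proportion $\hat f(x)$ of indices $j$ with $\widehat D(X_j)\le\widehat D(x)$ lies between $\widehat F(D(x)-2\varepsilon)$ and $\widehat F(D(x)+2\varepsilon)$.
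By \eqref{eqn::vc} and the bounded differences inequality, with probability $1-O(1/n)$,
\begin{equation}\label{eqn::rank}
\|\hat f-F\circ D\|_\infty\le2K\varepsilon+\|\widehat F-F\|_\infty\lesssim K\sqrt{(m+\log n)/n}.
\end{equation}
If $F_j$ is the distribution function of $D$ under $\nu^j$, then $\int F_j\,d(F_2-F_1)=\tau$ for both $j$.
Consequently,
\begin{equation}\label{eqn::tau}
\tau=\int F\circ D\ d(\nu^2-\nu^1).
\end{equation}
Let $b_1$ and $b_2$ be the means of $a_i=\hat f(X_i)$ over the two segments, and put $b=b_2-b_1$.
By \eqref{eqn::rank}, \eqref{eqn::tau} and Hoeffding's inequality, with probability $1-O(1/n)$,
$$|b-\tau|\lesssim K\sqrt{(m+\log n)/n}+\sqrt{\log n/\Delta}.$$
For large $C$ this gives $|b|\ge|\tau|/2$.
Then $T(k)^2=b^2k(n-k)/n\ge\Delta\tau^2/8$, and so $\cW(k)>24\log n$.

The $a_i$ are exchangeable within each segment.
As in \eqref{eqn::bridge}, with probability at least $1-2/n$, we have $(\sum_{i\le r}(a_i-b_1))^2\le2r(k-r)\log n/k$ for all $r<k$.
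Put $\omega=r(n-k)/(k(n-r))$, so that $1-\omega=n(k-r)/(k(n-r))$.
Since $\bar a=b_1+b(n-k)/n$, it follows that
$$|T(r)|\le\sqrt\omega\,|T(k)|+\sqrt{2(1-\omega)\log n}.$$
If $|T(r)|\ge|T(k)|$, then the inequality $1-\sqrt\omega\ge(1-\omega)/2$ gives
$$8\log n\ge(1-\omega)T(k)^2=b^2\,\frac{(k-r)(n-k)}{n-r}\ge\frac{\tau^2}8\min\{k-r,n-k\}.$$
For $C>64$ this forces $k-r\le64\log n/\tau^2$.
The case $r>k$ follows by reversing time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::fixed}]
In this proof, all $O(\cdot)$ and $o(\cdot)$ terms depend only on $m$ and $K$, and are uniform over the laws considered.
Split the data into a training sample and a test sample, each with $n/4$ observations from each segment.
Compute $\hat\nu_t$, $\widehat D$ and $\hat f$ from the training sample.
Put $f=F\circ D$, $b_n=\log n/\sqrt n$ and $\varepsilon_n=1/(\sqrt n\log n)$.
By \eqref{eqn::rank}, $\|\hat f-f\|_\infty\le b_n$ with probability $1-o(1)$.
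We build a small class of corrections to $\hat f$, one of which is within $o(n^{-1/2})$ of $f$.

Draw independent uniform points $t^1,\ldots,t^T\in[0,1]^d$, where $T=\lceil\log n\rceil$.
For laws $\xi=(\xi_1,\ldots,\xi_T)$ on $\re^m$, let
$$D_\xi(x)=\widehat D(x)+\frac1T\sum_{r=1}^T\Big[\HD(h(x)(t^r),\xi_r)-\HD(h(x)(t^r),\hat\nu_{t^r})\Big].$$
Take $\xi^*_r=\nu_{t^r}$.
Given the training sample, $D_{\xi^*}(x)$ has mean $D(x)$ and variance at most $T^{-1}\int\sup_H|\hat\nu_t(H)-\nu_t(H)|^2dt$.
By \eqref{eqn::vc},
\begin{equation}\label{eqn::mc}
\E\int|D_{\xi^*}-D|\,d\nu=O\big((nT)^{-1/2}\big)=o(n^{-1/2}).
\end{equation}
Let $s=\lceil n^{1-1/(m+2)}\rceil$.
By Appendix~\ref{app::geom}, for large $n$ each $\xi_r^*$ is within $\varepsilon_n$, on all halfspaces, of the uniform law on a multiset of at most $s$ points.
Let $\mathcal F$ be an $\varepsilon_n$-net, in the supremum norm on $\re$, for the $K$-Lipschitz distribution functions of laws on $[0,1]$.
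We can choose it with $\log|\mathcal F|=O(1/\varepsilon_n)$.
Let $\mathcal G$ consist of the functions
$$\tilde f=\hat f+\max\big\{-b_n,\min\{b_n,\widetilde F\circ D_\xi-\hat f\}\big\},$$
where $\widetilde F\in\mathcal F$ and each $\xi_r$ is uniform on a multiset of at most $s$ points.
When $\|\hat f-f\|_\infty\le b_n$, the truncation does not increase the pointwise distance to $f$.
By \eqref{eqn::mc}, with probability $1-o(1)$, some $\tilde f\in\mathcal G$ therefore has $\int|\tilde f-f|\,d\nu=o(n^{-1/2})$.
Put $S(\tilde f)=\int\tilde f\,d(\nu^2-\nu^1)$.
By \eqref{eqn::tau}, on this event $\sup_{\mathcal G}|S|\ge|\tau|-o(n^{-1/2})$.
Under the null hypothesis, $S$ is identically zero.

We now count the restrictions of $\mathcal G$ to the test sample.
The depth of $y$ with respect to the uniform law on $y_1,\ldots,y_s$ is determined by the set of sign vectors $(\operatorname{sign}\ip{w,y_j-y})_{j\le s}$, for $w\in\re^m$.
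That set is the oriented matroid of the vectors $y_j-y$, so it is determined by the signs of all minors of the matrix with these columns.
For one $t^r$ and all test observations, these minors are at most $n(2s)^m$ polynomials of degree at most $m$ in the $ms$ coordinates of the $y_j$.
By Appendix~\ref{app::geom}, they take $\exp(O(s\log n))$ sign patterns, and the same holds for smaller multisets.
Hence $\mathcal G$ has at most $\exp(O(Ts\log n+1/\varepsilon_n))=\exp(O(s\log^2n))$ restrictions to any test sample.

Let $\widehat S(\tilde f)$ be the mean of $\tilde f$ over the second segment of the test sample minus its mean over the first.
Condition on the training sample and on $t^1,\ldots,t^T$.
Since $|\tilde f-\hat f|\le b_n$, symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\E\sup_{\tilde f\in\mathcal G}|(\widehat S-S)(\tilde f-\hat f)|=O\Big(b_n\sqrt{s\log^2n/n}\Big)=o(n^{-1/2}).$$
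The variable $(\widehat S-S)(\hat f)$ has mean zero and variance at most $2/n$.
By Chebyshev's inequality, with probability at least $1-2/49-o(1)$, we therefore have $\sup_{\mathcal G}|\widehat S-S|\le(7+o(1))/\sqrt n$.
Reject the null hypothesis when $\sup_{\mathcal G}|\widehat S|>8/\sqrt n$.
Against $|\tau|\ge16/\sqrt n$, this test has risk at most $4/49+o(1)$, which is below $0.1$ for large $n$.
\end{proof}

\end{document}
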